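\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{innerass}{Assumption}
\newenvironment{assumption}[1]{\renewcommand\theinnerass{#1}\innerass}{\endinnerass}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\IF}{\mathbb{IF}}
\newcommand{\EIF}{\mathbb{EIF}}
\newcommand{\Veff}{V_{\mathrm{eff}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\trho}{\widetilde{\boldsymbol{\rho}}}
\numberwithin{equation}{section}

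\title{Efficient Difference-in-Differences with Time-Varying Covariates and General Treatment Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper derives the semiparametric efficiency bound for Difference-in-Differences (DiD) and Event Study (ES) parameters in short panels in which every period has its own covariates and treatment may switch on and off. The bound of Chen, Sant'Anna and Xie (2025) is the case of one covariate vector and an absorbing treatment. Under a non-degeneracy condition on outcome covariances, I describe all influence functions through a set of balancing weights and give a necessary and sufficient condition for the bound to be finite. When the conditioning sets are nested, a finite recursion delivers the efficient influence function (EIF). With a single treatment date, nesting of the pre-treatment sets is also necessary for a closed form. A cross-fitted least-squares estimator attains the bound with nested or non-nested sets. It estimates no conditional covariance and needs no smoothness of the efficient weights.
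\end{abstract}

\section{Introduction}

A DiD design with several periods offers many valid comparisons for the same effect, and precision depends on how they are combined. \citet{CSX}, henceforth CSX, found the best combination for an important class of designs. Their main result (Theorem 3.2) is the EIF of group-time and ES parameters under staggered adoption, when parallel trends holds in all periods given one vector of pre-treatment covariates. Their Theorem 4.1 gives an estimator that attains the resulting bound.

Three questions lie beyond these theorems. First, the variables that drive untreated trends, such as local prices or weather, often change over time. One would then like to condition the trend of each period on the covariates of that period. This is not the CSX model with a longer covariate vector: parallel trends may hold period by period and still fail given every fixed set of covariates. \citet{DK} propose doubly robust estimators for this setting and note in their Remark 2 that its EIF has not been derived in general. Second, many treatments are later withdrawn. CSX list this case as an open problem. Third, the efficiency of the CSX estimator rests on a uniformly consistent estimator of the optimal weights that lies in a Donsker class. These weights are built from inverse conditional covariance matrices, about which the identifying assumptions say nothing.

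This paper takes up all three questions in one model, with arbitrary period-specific conditioning sets and any finite collection of treatment paths that start untreated. I (a) characterize all influence functions, the bound, and the laws at which the bound is finite; (b) give the EIF in closed form when the conditioning sets are nested; (c) show that a closed form need not exist otherwise; and (d) construct an efficient estimator that does not need one.

The starting point is that every influence function attaches a weight to each group's residual outcome change in each period. The weights must offset the target group given that period's covariates, and they must stay constant between consecutive untreated observations of a group. Theorem \ref{thm:bound} shows that these are the only constraints. Its proof constructs explicit submodels, and does not require propensity scores to be bounded away from zero. For staggered designs, it yields the exact amount of overlap needed for a finite bound.

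When each period conditions on the covariate history, Theorem \ref{thm:nested} obtains the EIF from a backward sequence of conditional regressions. With time-invariant covariates the sequence has one step and returns the CSX formula. Theorem \ref{thm:noform} marks the limit of such formulas. If two pre-treatment periods have non-nested covariates, no finite composition of conditional expectations and pointwise operations computes the bound, even with a single treatment date.

The estimator therefore learns the weights by minimizing a sample variance. Apart from a factor that may diverge arbitrarily slowly, it needs only consistency and the usual product rate for outcome regressions and propensity ratios (Theorem \ref{thm:est}). This also removes conditions from CSX's Theorem 4.1 in their own model.

Section \ref{sec:setup} describes the model, Section \ref{sec:bound} derives the bound, and Section \ref{sec:est} treats estimation. Section \ref{sec:example} gives an example in which the gain over the estimators of \citet{DK} is arbitrarily large. Section \ref{sec:concl} concludes. All proofs are in Appendix \ref{sec:proofs}.

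\medskip
\noindent\textbf{Related Literature:} The closest papers are CSX and \citet{DK}. The latter show that an inverse-variance-weighted estimator is efficient in a smaller model, in which outcome changes are conditionally independent of the past and covariates do not respond to past outcomes. They also treat a different model that conditions on the complete outcome history. I impose neither independence condition. Other formulations of parallel trends with time-varying covariates are studied by \citet{CC} and \citet{CCPS}. \citet{DSRR} obtain an efficient score for the parameter of a model for the effects of time-varying treatments, whereas effects are unrestricted here. The target parameters follow \citet{CS}, designs with switching are studied by \citet{dCDH}, and the one-period score used below is that of \citet{SZ}.

The recursion in Theorem \ref{thm:nested} is the forward filter of \citet{Ch} and \citet{AC}, whose theory requires nested conditioning sets. For non-nested sets and a finite-dimensional parameter, \citet{HP} express the bound as a limit and observe that it is generally not explicit. In the version cited, the extension to unknown functions is a conjecture. I borrow their device of correcting a score with bounded auxiliary functions, and localize it. The proof of Theorem \ref{thm:noform} uses a locality argument of the kind familiar from distributed computing \citep{Li}. Choosing weights to minimize an estimated variance is an established idea; see \citet{Ne} on series approximations to optimal instruments and \citet{RvdL}. \citet{Cha} applies it to DiD with parametric working covariances. Cross-fitting follows \citet{DML}.

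\section{Framework, target parameters, and estimands}\label{sec:setup}

There are $T$ periods, with $T$ fixed. The group variable $G$ records a unit's whole treatment path and takes values in a finite set $\mathcal G$. Write $G_g=1\{G=g\}$ and $\pi_g=\E[G_g]>0$. Let $Y_t$ be the observed outcome, $Y_t(\infty)$ the outcome had the unit never been treated, and $\Delta Y_t=Y_t-Y_{t-1}$. The vector $X\in\mathbb R^d$ stacks the covariates of all periods. For $t=2,\dots,T$, let $Z_t$ be a known, possibly empty, subvector of $X$. A collection of subvectors is \emph{nested} if their sets of coordinates are totally ordered by inclusion. Equalities between random variables hold almost surely, and $\|\cdot\|$ is the $L^2(P)$ norm.

\begin{assumption}{S}[Sampling]\label{a:S}
The data are $n$ independent copies of $W=(Y_1,\dots,Y_T,X,G)\sim P$. All $Y_t$ and $Y_t(\infty)$ have finite second moments.
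\end{assumption}

\begin{assumption}{NA}[No effect in clean periods]\label{a:NA}
Each group $g$ has a known set $O_g$ of \emph{clean} periods, with $1\in O_g$, such that $\E[Y_t-Y_t(\infty)\mid G=g,X]=0$ for $t\in O_g$.
\end{assumption}

In a \emph{staggered} design, $g$ is the adoption date, $g=\infty$ denotes the never treated, and $O_g=\{t:t<g\}$. If treatment can be withdrawn and its effect lasts a known number of further periods, $O_g$ also contains the untreated periods after the effect has ended.

Two consecutive elements $t_0<t_1$ of $O_g$ define a \emph{spell} $j$. It has group $g_j=g$, periods $I_j=\{t_0+1,\dots,t_1\}$, and outcome change $D_j=Y_{t_1}-Y_{t_0}$. In a staggered design each spell has one period. Longer spells bridge episodes of treatment.

For each $t\ge2$, fix a comparison pool $\mathcal C_t$ of groups for which both $t-1$ and $t$ are clean, and put $U_t=1\{G\in\mathcal C_t\}$. Unless stated otherwise, $\mathcal C_t$ contains all such groups.

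\begin{assumption}{O}[Overlap]\label{a:O}
$\P(U_t=1\mid Z_t)>0$ for $t=2,\dots,T$.
\end{assumption}

Let $p_{g,t}=\P(G=g\mid Z_t)$ and $\alpha_{g,t}=p_{g,t}/\P(U_t=1\mid Z_t)$. Individual $p_{g,t}$ may vanish.

\subsection{Parallel trends and its observable content}

\begin{assumption}{PT}[Parallel trends with period-specific covariates]\label{a:PT}
For $t=2,\dots,T$ there is a function $m_t$ with $\E[\Delta Y_t(\infty)\mid G,Z_t]=m_t(Z_t)$.
\end{assumption}

In a staggered design this is Assumption 3 of \citet{DK}. If in addition $Z_t=X$ for all $t$, it is Assumption PT-All of CSX. Other natural choices of $Z_t$ are the covariate history, the current values, or a rolling window. The assumption is meant for covariates that treatment does not affect.

Let $\mathcal P$ be the set of laws of $W$ compatible with Assumptions \ref{a:S}, \ref{a:NA}, \ref{a:O} and \ref{a:PT}.

\begin{lemma}[Observable restrictions]\label{lem:obs}
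A law of $W$ with square-integrable outcomes that satisfies Assumption \ref{a:O} belongs to $\mathcal P$ if and only if there are square-integrable $\nu_t(G,X)$ and $m_t(Z_t)$ such that, for all periods $t\ge2$ and spells $j$,
\begin{equation}\label{eq:obs}
\E[\nu_t\mid G,Z_t]=m_t(Z_t),\qquad \E[D_j\mid G,X]=\sum_{t\in I_j}\nu_t\quad\text{on }\{G=g_j\}.
\end{equation}
In that case $m_t(Z_t)=\E[\Delta Y_t\mid Z_t,U_t=1]$.
\end{lemma}

\subsection{Parameters of interest}

Let $\eps_t=\Delta Y_t-m_t(Z_t)$ and $\mu_{g,t}=\E[G_g\eps_t]$. If $t_0$ is the last clean period of group $g$ before $t$, Assumptions \ref{a:NA} and \ref{a:PT} give
\[
ATT(g,t):=\E[Y_t-Y_t(\infty)\mid G=g]=\frac1{\pi_g}\sum_{r=t_0+1}^t\mu_{g,r}.
\]
The ES parameters and their averages combine the $ATT(g,t)$ with weights that are smooth in $\pi=(\pi_g)_g$. I therefore consider any scalar $\theta=\Phi(\pi,\mu)$ with $\Phi$ continuously differentiable near the true value. At that value, let $\dot\Phi_g=\partial\Phi/\partial\pi_g$ and $a_t(g)=\partial\Phi/\partial\mu_{g,t}$, and write $a_t=a_t(G)$. If the $m_t$ were known, the sample analog of $\theta$ would have influence function
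\[
\xi=\sum_g\dot\Phi_g(G_g-\pi_g)+\sum_{g,t}a_t(g)(G_g\eps_t-\mu_{g,t}).
\]
For $\theta=ATT(g,t)$, we have $a_r=G_g1\{t_0<r\le t\}/\pi_g$ and $\xi=\sum_ra_r\eps_r-G_g\theta/\pi_g$.

\section{Semiparametric efficiency bounds}\label{sec:bound}

A \emph{regular submodel} is a path $P_\eta\in\mathcal P$, for $\eta$ near zero, with two properties. Its density $q_\eta=dP_\eta/dP$ satisfies $q_0=1$ and $\|q_\eta-1-\eta S\|_\infty=o(\eta)$ for a bounded score $S$. Each trend $m_{t,\eta}$ has a derivative $\delta_t$ in $L^2(P)$ at zero. Differentiating $\pi_g$ and $\mu_{g,t}$ along the path gives
\begin{equation}\label{eq:deriv}
\dot\theta:=\frac{d\theta(P_\eta)}{d\eta}\Big|_{\eta=0}=\E[\xi S]-\sum_t\E[a_t\delta_t].
\end{equation}
The efficiency bound $\Veff$ is the supremum of $\dot\theta^2/\E[S^2]$ over regular submodels with $S\ne0$. An \emph{influence function} is a mean-zero $f\in L^2(P)$ with $\dot\theta=\E[fS]$ along all regular submodels. The EIF is the influence function that lies in the closed linear span of the scores.

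Let $\Sigma_g(X)$ be the covariance matrix of $(D_j:g_j=g)$ given $G=g$ and $X$.

\begin{assumption}{ND}[Non-degeneracy]\label{a:ND}
For every group $g$ with a spell, $\Sigma_g(X)$ is positive definite on $\{G=g\}$. In addition, either (i) $Z_2,\dots,Z_T$ are nested, or (ii) the eigenvalues of these matrices are at least some constant $\underline\lambda>0$.
\end{assumption}

The assumption allows heteroskedasticity, serial correlation, and covariates that respond to earlier outcome shocks.

\subsection{General conditioning sets}

Call real-valued measurable functions $w_t=w_t(G,Z_t)$, $t=2,\dots,T$, \emph{balancing weights} if
\begin{itemize}
\item[(B1)] on $\{G=g\}$, $w_t=w_{t'}$ when $t$ and $t'$ lie in the same spell of $g$, and $w_t=0$ when $t$ lies in no spell of $g$;
\item[(B2)] $\sum_gp_{g,t}\,\{w_t(g,Z_t)+a_t(g)\}=0$ for every $t$.
\end{itemize}
Condition (B1) says that the weights use only clean outcomes. Condition (B2) says that an error in $m_t$ has no first-order effect. Define
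\[
\I=\Big\{\xi+\sum_{t=2}^Tw_t\eps_t:\ w\text{ balancing}\Big\}\cap L^2(P).
\]
Only the sum is required to be square integrable.

\begin{theorem}\label{thm:bound}
Let Assumptions \ref{a:S}, \ref{a:NA}, \ref{a:O}, \ref{a:PT} and \ref{a:ND} hold.
\begin{itemize}
\item[(a)] $\I$ is the set of all influence functions of $\theta$.
\item[(b)] $\Veff<\infty$ if and only if $\I$ is nonempty. In that case the efficient influence function $\EIF$ is the unique element of $\I$ with the smallest second moment, and
\[
\Veff=\E[\EIF^2]=\min_{w\ \mathrm{balancing}}\E\Big[\Big(\xi+\sum_tw_t\eps_t\Big)^2\Big].
\]
\end{itemize}
\end{theorem}

The scores used in the proof form a linear space. By the convolution theorem \citep[Theorem 25.20]{vdV}, the limit law of any regular estimator is thus $N(0,\Veff)$ convolved with another law. Applied to one submodel at a time, the same theorem rules out regular estimators when $\Veff=\infty$.

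Limited overlap is known to make efficiency bounds infinite \citep{KT}. For staggered designs, Theorem \ref{thm:bound} locates the boundary exactly.

\begin{corollary}\label{cor:overlap}
Consider a staggered design under the assumptions of Theorem \ref{thm:bound}, with \ref{a:ND}(ii). Suppose $\Var(\Delta Y_r\mid G,Z_r)$ is bounded on $\{G>r\}$ for each $r$. Then the bound for $ATT(g,t)$ is finite if and only if
\begin{equation}\label{eq:overlap}
\E\left[\frac{\P(G=g\mid Z_r)^2}{\P(G>r\mid Z_r)}\right]<\infty\qquad\text{for }r=g,\dots,t.
\end{equation}
\end{corollary}

The condition involves only the pooled not-yet-treated units, and only the periods from $g$ to $t$. By comparison, \citet{DK} bound every propensity score away from zero, and the CSX estimator requires a square-integrable ratio between every treated cohort and every other cohort.

\subsection{Nested conditioning sets}

To compute the EIF it helps to remove the constraints. Define
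\[
\psi_{g,t}=(G_g-\alpha_{g,t}U_t)\eps_t,\qquad \rho_j=\sum_{t\in I_j}\psi_{g_j,t},\qquad
\IF_0=\sum_g\dot\Phi_g(G_g-\pi_g)+\sum_{g,t}a_t(g)(\psi_{g,t}-\mu_{g,t}).
\]
Here $\psi_{g,t}$ is a two-period doubly robust score, and $\IF_0$ belongs to the estimator that chains such scores. The variable $\rho_j$ is a \emph{placebo score}: it is the score for the change in the treatment effect over spell $j$, which is known to be zero. Let $Z_{(j)}$ collect the coordinates common to all $Z_t$ with $t\in I_j$.

\begin{assumption}{CC}[Common covariates]\label{a:CC}
For each spell $j$, a random variable that on $\{G=g_j\}$ is a function of $Z_t$ for every $t\in I_j$ is, on that event, a function of $Z_{(j)}$.
\end{assumption}

This holds automatically if $Z_{(j)}=Z_t$ for some $t\in I_j$. It therefore holds in every staggered design, and whenever $Z_2,\dots,Z_T$ are nested.

\begin{lemma}\label{lem:placebo}
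Under Assumptions \ref{a:S}, \ref{a:NA}, \ref{a:O}, \ref{a:PT} and \ref{a:CC},
\[
\I=\Big\{\IF_0+\sum_jb_j(Z_{(j)})\rho_j:\ b_j\text{ measurable}\Big\}\cap L^2(P).
\]
\end{lemma}

Discard the spells with $\rho_j=0$, and suppose the remaining $Z_{(j)}$ are nested. Let $\V_1\subset\dots\subset\V_L$ be the $\sigma$-fields they generate, and let $\brho_l$ stack the $\rho_j$ with $\sigma(Z_{(j)})=\V_l$. For $l=L,L-1,\dots,1$, define
\begin{equation}\label{eq:filter}
\trho_l=M_{l+1}\cdots M_L\brho_l,\qquad
M_lA=A-\E[A\trho_l'\mid\V_l]\;\E[\trho_l\trho_l'\mid\V_l]^{+}\,\trho_l .
\end{equation}
Here $\trho_L=\brho_L$, the operators act entry by entry, and $+$ is the Moore--Penrose inverse. The variable $M_lA$ is defined whenever $\E[A^2\mid\V_l]<\infty$ almost surely.

\begin{theorem}\label{thm:nested}
Let the assumptions of Theorem \ref{thm:bound} and Assumption \ref{a:CC} hold. Suppose that all $\rho_j$ are square integrable and that the $Z_{(j)}$ with $\rho_j\neq0$ are nested. Then $\Veff<\infty$ if and only if $M_1\cdots M_L\IF_0$ is defined and square integrable, and in that case
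\[
\EIF=M_1M_2\cdots M_L\,\IF_0 .
\]
\end{theorem}

In a staggered design, $|\rho_j|\le|\eps_t|$ for $I_j=\{t\}$, so the placebo scores are always square integrable. If $Z_t$ is the covariate history, the EIF is then found by regressing out the filtered placebo scores one period at a time, from the last period to the first.

\begin{corollary}\label{cor:csx}
If $Z_t=X$ for all $t$ in Theorem \ref{thm:nested} and $\Veff<\infty$, then
\begin{equation}\label{eq:onestep}
\EIF=\IF_0-\E[\IF_0\brho'\mid X]\,\E[\brho\brho'\mid X]^{+}\brho,\qquad\brho=(\rho_j)_j .
\end{equation}
In a staggered design with positive propensity scores, \eqref{eq:onestep} equals the EIF in Theorem 3.2 of CSX whenever the covariance matrix in their formula is invertible.
\end{corollary}

Formula \eqref{eq:onestep} also covers treatments that switch off. Each completed episode of treatment contributes one more placebo score, which compares the clean outcomes before and after it.

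\subsection{Non-nested conditioning sets}

Current values and rolling windows are not nested. One might hope that a longer formula handles them.

Call a \emph{closed form} a finite list of instructions, not depending on $P$, that starts from $G,Y_1,\dots,Y_T$. Each instruction either applies a Borel function to variables already built, or takes the conditional expectation of one of them given a possibly empty subvector of $W$. A conditional expectation is allowed when that of the absolute value is almost surely finite. Covariates enter only through conditioning, which is natural because relabeling their values does not change the bound. The formulas of CSX and of Theorem \ref{thm:nested} are closed forms.

\begin{theorem}\label{thm:noform}
Consider the staggered design with $\mathcal G=\{g,\infty\}$, fix the subvectors $Z_t$, and let $\theta=ATT(g,g)$. The following are equivalent.
\begin{itemize}
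\item[(a)] $Z_2,\dots,Z_{g-1}$ are nested.
\item[(b)] Some closed form returns $\Veff$ at every law that satisfies the assumptions of Theorem \ref{thm:bound} and has $\Veff<\infty$.
\end{itemize}
If (a) fails, every closed form fails at some law with finitely supported covariates, conditionally Gaussian outcome changes, and propensity scores equal to $1/2$.
\end{theorem}

Since $\Veff=\E[\EIF^2]$, the EIF has no closed form either when (a) fails.

\section{Efficient estimation and inference}\label{sec:est}

Lemma \ref{lem:placebo} suggests estimating the functions $b_j$ by least squares. Let $\mathcal K$ be the set of pairs $(g,t)$ such that $t$ lies in a spell of $g$ or $\Phi$ depends on $\mu_{g,t}$.

For each spell, fix a sequence of successively finer Borel partitions of the range of $Z_{(j)}$ that together generate its Borel $\sigma$-field. The $n$th partition has at most $\sqrt n$ cells. Fix $B_n\to\infty$ with $1\le B_n\le\log n$. Let $\mathcal B_n$ be the set of $b=(b_j)_j$ such that each $b_j$ is constant on the cells of the $n$th partition and $|b_j|\le B_n$.

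Split the sample into three folds whose sizes differ by at most one. Carry out the following steps three times, rotating the roles of the folds.
\begin{enumerate}
\item On the first fold, estimate $m_t$ and $\alpha_{g,t}$ as functions of $Z_t$ by any method. Plug them in to get $\widehat\psi_{g,t}$ and $\widehat\rho_j$. Let $\bar\psi_{g,t}$ be $\widehat\psi_{g,t}$ clipped to $[-n^{1/10},n^{1/10}]$, and let $\bar\rho_j=\sum_{t\in I_j}\bar\psi_{g_j,t}$.
\item On the second fold, let $\widehat b^{\,g,t}$ minimize the sample mean of $\big(\bar\psi_{g,t}-\sum_jb_j(Z_{(j)})\bar\rho_j\big)^2$ over $\mathcal B_n$. This is least squares with box constraints.
\item On the third fold, evaluate $\widehat\zeta_{g,t}=\widehat\psi_{g,t}-\sum_j\widehat b^{\,g,t}_j(Z_{(j)})\widehat\rho_j$.
\end{enumerate}
Every observation now has one value of $\widehat\zeta_{g,t}$ for each $(g,t)\in\mathcal K$. With $\E_n$ the full-sample mean, set $\widehat\pi_g=\E_n[G_g]$, $\widehat\mu_{g,t}=\E_n[\widehat\zeta_{g,t}]$ and $\widehat\theta=\Phi(\widehat\pi,\widehat\mu)$. Let $\widehat V$ be the sample variance of $\sum_g\dot\Phi_gG_g+\sum_{g,t}a_t(g)\widehat\zeta_{g,t}$, with the derivatives evaluated at $(\widehat\pi,\widehat\mu)$.

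Holding the fitted functions fixed and maximizing over $\mathcal K$ and the three rotations, define
\[
e_{1n}=\max\big\{\|\widehat\psi_{g,t}-\psi_{g,t}\|+\|\psi_{g,t}1\{|\psi_{g,t}|>n^{1/10}\}\|\big\},\quad
e_{2n}=\max\|U_t(\widehat\alpha_{g,t}-\alpha_{g,t})\|\,\|U_t(\widehat m_t-m_t)\|.
\]

\begin{assumption}{R}[Regularity]\label{a:R}
(1) $\psi_{g,t}\in L^2(P)$ for $(g,t)\in\mathcal K$.
(2) Either the $Z_{(j)}$ with $\rho_j\ne0$ are nested, or \ref{a:ND}(ii) holds and $\E[\rho_j^2\mid Z_{(j)}]\le C\,\P(G=g_j\mid Z_{(j)})$ for all $j$ and a constant $C$.
(3) $B_ne_{1n}=o_p(1)$ and $B_n\sqrt n\,e_{2n}=o_p(1)$.
\end{assumption}

\begin{theorem}\label{thm:est}
Under the assumptions of Theorem \ref{thm:bound} and Assumptions \ref{a:CC} and \ref{a:R},
\[
\sqrt n(\widehat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\EIF(W_i)+o_p(1)\ \overset{d}{\to}\ N(0,\Veff),\qquad\widehat V\overset{p}{\to}\Veff .
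\]
In the setting of Corollary \ref{cor:overlap}, Assumptions \ref{a:CC}, \ref{a:R}(1) and \ref{a:R}(2) hold whenever $\Veff<\infty$.
\end{theorem}

If $\Veff>0$, Wald intervals based on $\widehat V$ are therefore asymptotically valid.

\begin{remark}[The factor $B_n$]
If $e_{1n}$ and $\sqrt n\,e_{2n}$ are $o_p(1)$, then \ref{a:R}(3) holds for every $B_n$ that diverges slowly enough. How slowly depends on $P$ and on the first-stage estimators. The choice $B_n=\log n$ is valid if, for some $\epsilon>0$, the scores have $2+\epsilon$ moments, $\|\widehat\psi_{g,t}-\psi_{g,t}\|=O_p(n^{-\epsilon})$, and $e_{2n}=O_p(n^{-1/2-\epsilon})$.
\end{remark}

\begin{remark}[Comparison with the CSX estimator]
In the CSX model one may take $\mathcal C_t=\{\infty\}$. Then $\alpha_{g,t}$ is the propensity ratio of cohort $g$ to the never treated, and $\sqrt n\,e_{2n}=o_p(1)$ follows from the first of their two rate requirements, imposed for all $ATT(g,t)$. Given square-integrable scores, Assumption \ref{a:ND} and a slowly diverging $B_n$, Theorem \ref{thm:est} dispenses with their second rate requirement, their Donsker conditions, and their bounded, uniformly consistent weight estimator. The efficient weights may be unbounded and nowhere continuous.
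\end{remark}

\section{An illustration}\label{sec:example}

The following example can be solved by hand. Let $T=3$, $\mathcal G=\{3,\infty\}$ and $\pi_3=1/2$. A covariate $X\in\{-1,1\}$ is realized in period 3, with $\P(X=1\mid G=3)=1/2$ and $\P(X=1\mid G=\infty)=3/4$. Let $u_2,u_3$ be independent standard normals, independent of $(G,X)$. For $\sigma>0$, set $Y_1=Y_1(\infty)=0$ and
\[
Y_2=Y_2(\infty)=G_3X+\sigma u_2,\qquad\Delta Y_3(\infty)=X+\sigma u_3,\qquad Y_3=Y_3(\infty)+G_3X .
\]
Assumption \ref{a:PT} holds with $Z_2$ empty and $Z_3=X$. PT-All fails in period 2 if one conditions on $X$, and in period 3 if one does not.

Here $ATT(3,3)=0$. Both estimators of \citet{DK} have influence function
\[
\IF_0=2G_3(X+\sigma u_3)-2G_\infty\alpha_{3,3}\,\sigma u_3 ,
\]
and $\E[\alpha_{3,3}^2\mid G=\infty]=4/3$. Up to sign, the only nonzero placebo score is $\rho=(G_3-\frac12)\Delta Y_2$. It has $\E[\rho^2]=(1+2\sigma^2)/8$ and $\E[\IF_0\rho]=1/2$. By Theorem \ref{thm:nested},
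\[
\E[\IF_0^2]=2+\frac{14}{3}\sigma^2,\qquad\Veff=\frac{14}3\sigma^2+\frac{4\sigma^2}{1+2\sigma^2}.
\]
The ratio of the two diverges as $\sigma\to0$.

The example also shows a source of precision that is absent with time-invariant covariates. There, the bound is at least the variance of the conditional effect in the treated group divided by $\pi_g$ (Theorem 3.1 of CSX). That quantity equals 2 here, yet $\Veff\to0$. The pre-treatment change predicts the later covariate, so the pre-trend restriction is informative about the covariate distribution of the treated.

\section{Conclusion}\label{sec:concl}

With period-specific covariates and general treatment paths, efficient DiD estimation amounts to choosing balancing weights of minimum variance. Nested conditioning sets give these weights in closed form. Non-nested sets in general do not, but least squares on placebo scores recovers the EIF in both cases.

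Some questions remain. Assumption \ref{a:ND} excludes covariates that determine a clean outcome change, so it does not cover conditioning on lagged outcomes beyond the first period. The product rate in Assumption \ref{a:R} is sufficient, and I do not claim that it is necessary. The results are first-order asymptotic, and I have not studied the finite-sample cost of learning the weights.

\appendix
\section{Proofs of the results}\label{sec:proofs}

\textbf{Notation:} Let $\F=\sigma(G,X)$. For a spell $j$, write
\[
1_j=G_{g_j},\qquad R_j=1_j\sum_{t\in I_j}\eps_t,\qquad\delta_{(j)}=1_j\sum_{t\in I_j}\delta_t .
\]
A random variable is \emph{$j$-measurable} if, on $\{G=g_j\}$, it is a function of $Z_t$ for every $t\in I_j$. For balancing weights, let $v_j=1_jw_t$ for any $t\in I_j$. By (B1), $v_j$ is well defined and $j$-measurable, $w_t=\sum_{j:t\in I_j}v_j$, and $\sum_tw_t\eps_t=\sum_jv_jR_j$.

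\begin{proof}[Proof of Lemma \ref{lem:obs}]
For necessity take $\nu_t=\E[\Delta Y_t(\infty)\mid\F]$. For sufficiency, on $\{G=g\}$ set $Y_t(\infty)=Y_t$ if $t\in O_g$. Otherwise set $Y_t(\infty)=Y_{t_0}+\sum_{r=t_0+1}^t\nu_r$, where $t_0$ is the last clean period before $t$. Then Assumption \ref{a:NA} holds. The second equation in \eqref{eq:obs} gives $\E[\Delta Y_t(\infty)\mid\F]=\nu_t$ for all $t$, and the first then gives Assumption \ref{a:PT}. Finally, $\{t\}$ is a spell of every group in $\mathcal C_t$. So \eqref{eq:obs} yields $\E[U_t\eps_t\mid G,Z_t]=0$, which identifies $m_t$ under Assumption \ref{a:O}.
\end{proof}

By \eqref{eq:obs}, every bounded $j$-measurable $h$ satisfies
\begin{equation}\label{eq:zero}
\E[hR_j]=\sum_{t\in I_j}\E[1_jh(\nu_t-m_t)]=0 .
\end{equation}
The same identity holds under each $P_\eta$ of a regular submodel, with $m_{t,\eta}$ in place of $m_t$. Differentiating it at zero gives
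\begin{equation}\label{eq:score}
\E[h(SR_j-\delta_{(j)})]=0\qquad\text{for all $j$ and all bounded $j$-measurable $h$.}
\end{equation}

\begin{lemma}\label{lem:grad}
Under the assumptions of Theorem \ref{thm:bound}, let $w$ be balancing weights with $F=\sum_tw_t\eps_t\in L^2(P)$.
\begin{itemize}
\item[(a)] Under \ref{a:ND}(ii), every $v_j$ is square integrable.
\item[(b)] If a bounded $S$ and square-integrable $\delta_t(Z_t)$ satisfy \eqref{eq:score}, then $\E[FS]=-\sum_t\E[a_t\delta_t]$. In particular, $\E[F]=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The $v_j$ and $m_t$ are $\F$-measurable, so $\E[F^2]\ge\E[\Var(F\mid\F)]\ge\underline\lambda\sum_j\E[v_j^2]$.

(b) The variable $H=FS+\sum_ta_t\delta_t$ is integrable, and
\begin{equation}\label{eq:H}
H=\sum_jv_j(SR_j-\delta_{(j)})+\sum_t\delta_t(w_t+a_t).
\end{equation}
Under \ref{a:ND}(ii), each summand is integrable by (a). Those in the first sum have mean zero, by \eqref{eq:score} for truncations of $v_j$ and dominated convergence. Those in the second have mean zero by (B2).

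Under \ref{a:ND}(i), the summands need not be integrable. However, each has the form $\gamma'Q$ where, for some $t$, the vector $\gamma$ is a function of $Z_t$, the vector $Q$ is integrable, and $\gamma'\E[Q\mid Z_t]=0$. Call $Z_t$ the level of the summand. In the first sum, take the $t\in I_j$ with the smallest $Z_t$, and put $\gamma=w_t(g_j,Z_t)$ and $Q=SR_j-\delta_{(j)}$. Every function of this $Z_t$ is $j$-measurable, so \eqref{eq:score} gives $\E[Q\mid Z_t]=0$. In the second sum, put $Q=(G_g)_g$ and $\gamma_g=\delta_t\{w_t(g,Z_t)+a_t(g)\}$, and use (B2).

Suppose a finite sum $\sum_i\gamma_i'Q_i$ is integrable, the $Q_i$ are integrable, and the $\gamma_i$ are measurable for a $\sigma$-field $\mathcal A$. Restricting to the events $\{\max_i|\gamma_i|\le N\}\in\mathcal A$ shows that its conditional mean given $\mathcal A$ is $\sum_i\gamma_i'\E[Q_i\mid\mathcal A]$. Apply this to \eqref{eq:H}, conditioning on the largest level. The summands of that level vanish, and what remains is an integrable sum of the same form with fewer levels. Repeating the step gives $\E[H]=0$.

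The last claim is the case $S=1$, $\delta=0$, in which \eqref{eq:score} is \eqref{eq:zero}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
By \eqref{eq:deriv}, \eqref{eq:score} and Lemma \ref{lem:grad}(b), every element of $\I$ is an influence function. The rest of the proof has four parts.

\paragraph{Part 1: correctors.} There are variables $\kappa_j$, vanishing off $\{G=g_j\}$, and a finite $\F$-measurable $K$ such that, for all spells $j$ and $j'$,
\begin{equation}\label{eq:kappa}
|\kappa_j|\le K,\qquad\E[|R_j|\mid\F]\le K,\qquad\E[\kappa_j\mid\F]=0,\qquad\E[\kappa_jR_{j'}\mid\F]=1_j\,1\{j=j'\}.
\end{equation}
To construct them, work on $\{G=g\}$ and let $\bar D=(D_j-\E[D_j\mid\F]:g_j=g)$. The matrices $\Sigma^{(M)}=\E[\bar D\bar D'1\{|\bar D|\le M\}\mid\F]$ converge to the positive definite $\Sigma_g(X)$. So there is a least positive integer $M^*$ such that the smallest eigenvalue of $\Sigma^{(M^*)}$ is at least $1/M^*$, and $M^*$ is $\F$-measurable. With $D^*=\bar D1\{|\bar D|\le M^*\}$, set
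\[
(\kappa_j:g_j=g)=(\Sigma^{(M^*)})^{-1}(D^*-\E[D^*\mid\F]).
\]
This vector has norm at most $2(M^*)^2$ and conditional mean zero, and its conditional covariance with $\bar D$ is the identity. This gives \eqref{eq:kappa}.

Put $A_N=\{K\le N\}$, so that $\P(A_N)\uparrow1$. Call a variable \emph{local} if it is bounded and vanishes off some $A_N$.

\paragraph{Part 2: submodels.} Take a local $s(W)$ with mean zero, bounded functions $\delta_t(Z_t)$, and local $\F$-measurable $c_t$ with $\E[c_t\mid G,Z_t]=\delta_t$. Such triples $(s,\delta,c)$ form a linear space. Let $\bar s=\E[s\mid\F]$, and define
\[
u_j=1_j\sum_{t\in I_j}c_t-\E[sR_j\mid\F],\qquad S=s+\sum_ju_j\kappa_j,\qquad
q_\eta=1+\eta S+\eta^2\bar s\sum_j\delta_{(j)}\kappa_j .
\]
The variables $u_j$ and $\bar s$ are local, so the coefficients of $\eta$ and $\eta^2$ are bounded. Also $\E[q_\eta\mid\F]=1+\eta\bar s$. For small $|\eta|$, $q_\eta$ is therefore a probability density bounded away from zero and infinity. The law $P_\eta$ it defines has square-integrable outcomes and satisfies Assumption \ref{a:O}. Set
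\[
m_{t,\eta}=m_t+\eta\delta_t,\qquad\nu_{t,\eta}=m_{t,\eta}+\frac{\nu_t-m_t+\eta(c_t-\delta_t)}{1+\eta\bar s}.
\]
Then
\[
\E[q_\eta(\nu_{t,\eta}-m_{t,\eta})\mid G,Z_t]=\E[\nu_t-m_t+\eta(c_t-\delta_t)\mid G,Z_t]=0,
\]
which is the first equation of \eqref{eq:obs} under $P_\eta$. On $\{G=g_j\}$, \eqref{eq:kappa} gives
\begin{align*}
\E[q_\eta(R_j-\eta\delta_{(j)})\mid\F]
&=\E[R_j\mid\F]+\eta\big(\E[sR_j\mid\F]+u_j\big)+\eta^2\bar s\delta_{(j)}-\eta\delta_{(j)}(1+\eta\bar s)\\
&=\sum_{t\in I_j}\{\nu_t-m_t+\eta(c_t-\delta_t)\}.
\end{align*}
Dividing by $1+\eta\bar s$ gives the second equation of \eqref{eq:obs} under $P_\eta$. By Lemma \ref{lem:obs}, $P_\eta$ is a regular submodel with score $S$ and trend derivatives $\delta_t$. Let $\mathcal T_0$ be the linear space of these scores.

\paragraph{Part 3: every influence function is in $\I$.} Let $f\in L^2(P)$ have mean zero and satisfy $\dot\theta=\E[fS]$ along the submodels of Part 2. Put
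\[
F=f-\xi,\qquad v_j=\E[F\kappa_j\mid\F],\qquad w_t=\sum_{j:t\in I_j}v_j .
\]
Each $v_j$ is well defined and square integrable on every $A_N$, and vanishes off $\{G=g_j\}$. The $w_t$ satisfy (B1), though so far they are only known to be $\F$-measurable. By \eqref{eq:deriv} and the definition of $S$,
\begin{equation}\label{eq:dual}
-\sum_t\E[a_t\delta_t]=\E[Fs]+\sum_j\E[u_jv_j]=\E\Big[s\Big(F-\sum_tw_t\eps_t\Big)\Big]+\sum_t\E[w_tc_t].
\end{equation}
I use three kinds of triples. Components not mentioned are zero.

First, let only $s$ vary. Then $F-\sum_tw_t\eps_t$ is orthogonal to every local mean-zero variable. It is thus constant on each $A_N$, and hence equals one constant $C_0$.

Second, fix $t$ and $N$, and let $\beta_N=\P(A_N\mid G,Z_t)$, which is positive on $A_N$. For a bounded $\F$-measurable $h$, take $c_t=1_{A_N}(h-\E[h1_{A_N}\mid G,Z_t]/\beta_N)$. This is local and has mean zero given $(G,Z_t)$. Now \eqref{eq:dual} reads
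\[
\E\big[h1_{A_N}\big(w_t-\E[w_t1_{A_N}\mid G,Z_t]/\beta_N\big)\big]=0 .
\]
So $w_t$ equals a function of $(G,Z_t)$ on $A_N$. Letting $N\to\infty$, $w_t$ is an almost sure limit of such functions, and can be written $w_t(G,Z_t)$.

Third, let $E_N$ be the set of $z$ such that $\beta_N(g,z)\ge1/2$ and $|w_t(g,z)|\le N$ for every $g$ with $p_{g,t}(z)>0$. Since $\beta_N\uparrow1$ and $\mathcal G$ is finite, almost every $z$ lies in some $E_N$. For a bounded $\delta_t$ vanishing off $E_N$, take $c_t=\delta_t1_{A_N}/\beta_N$. This is local and has mean $\delta_t$ given $(G,Z_t)$, so $\E[w_tc_t]=\E[w_t\delta_t]$. Then \eqref{eq:dual} gives $\E[(w_t+a_t)\delta_t]=0$, which proves (B2).

Thus $w$ is balancing and $\sum_tw_t\eps_t=F-C_0\in L^2(P)$. This variable has mean zero by Lemma \ref{lem:grad}(b), and so does $F$. Hence $C_0=0$ and $f\in\I$. This proves (a).

\paragraph{Part 4: the bound.} For $f\in\I$, the Cauchy--Schwarz inequality gives $\Veff\le\E[f^2]$. Conversely, suppose $\Veff<\infty$. In Part 2, both $S$ and $\dot\theta$ are linear in $(s,\delta,c)$. If $S=0$, then \eqref{eq:score} for the groups in $\mathcal C_t$ and Assumption \ref{a:O} force $\delta=0$, so $\dot\theta=0$. Hence $\dot\theta$ is a linear functional of $S\in\mathcal T_0$, with squared norm at most $\Veff$.

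Its Riesz representer $f^*$ lies in the closure of $\mathcal T_0$, has mean zero, and satisfies $\|f^*\|^2\le\Veff$. By Part 3, $f^*\in\I$. So $f^*$ is the EIF and $\|f^*\|^2=\Veff$. For any $f\in\I$, the difference $f-f^*$ is orthogonal to $\mathcal T_0$, and thus $\|f\|^2=\|f^*\|^2+\|f-f^*\|^2$. This proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:placebo}]
Note that $\IF_0=\xi-\sum_tU_t\eps_t\sum_g\alpha_{g,t}a_t(g)$. Hence $\IF_0+\sum_jb_j\rho_j=\xi+\sum_tw_t\eps_t$ with
\[
w_t=\sum_{j:t\in I_j}b_j\,(1_j-\alpha_{g_j,t}U_t)-U_t\sum_g\alpha_{g,t}a_t(g).
\]
These weights satisfy (B2) because $\alpha_{g,t}\E[U_t\mid Z_t]=p_{g,t}$. If $U_t=1$, then $\{t\}$ is a spell of the unit's group, and (B1) does not restrict $w_t$. If $U_t=0$, then $w_t=b_j$ when $t$ lies in a spell $j$ of that group, and $w_t=0$ otherwise. So (B1) holds.

Conversely, let $w$ be balancing. By Assumption \ref{a:CC}, $v_j=1_jb_j(Z_{(j)})$ for some $b_j$. For $t\in I_j$, the functions $b_j$ and $w_t(g_j,\cdot)$ of $Z_t$ agree wherever $p_{g_j,t}>0$. Therefore, by (B1) and then (B2),
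\[
\sum_jb_j\rho_j=\sum_tw_t\eps_t-\sum_tU_t\eps_t\sum_g\alpha_{g,t}w_t(g,Z_t)=\sum_tw_t\eps_t+\xi-\IF_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:overlap}]
Here $U_r=1\{G>r\}$. By the variance bound, $\E[\alpha_{g,r}^2U_r\eps_r^2]$ is at most a constant times the expectation in \eqref{eq:overlap}. So \eqref{eq:overlap} gives $\psi_{g,r}\in L^2(P)$ for $g\le r\le t$, and $\IF_0\in\I$ by Lemma \ref{lem:placebo}.

Conversely, if $\I$ is nonempty, Lemma \ref{lem:grad}(a) gives square-integrable balancing weights. For $g\le r\le t$, (B1) and (B2) imply $\E[w_rU_r\mid Z_r]=-p_{g,r}/\pi_g$. By the Cauchy--Schwarz inequality, $p_{g,r}^2/\P(G>r\mid Z_r)\le\pi_g^2\,\E[w_r^2\mid Z_r]$, which is integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nested}]
$M_lA$ is the residual from the least-squares regression of $A$ on $\trho_l$ under the conditional law given $\V_l$. Hence $M_l$ is linear over $\V_l$-measurable coefficients and does not increase the $L^2(P)$ norm. Also $M_l\trho_l=0$ and $\E[(M_lA)\trho_l\mid\V_l]=0$. In particular, all $\trho_l$ are square integrable. I claim that
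\begin{equation}\label{eq:orth}
\E[(M_l\cdots M_LA)\,\trho_k\mid\V_k]=0\qquad\text{for }A\in L^2(P)\text{ and }k\ge l .
\end{equation}
Argue by backward induction on $l$. The case $k=l$ was just noted. For $k>l$, write $M_l\cdots M_LA=M_{l+1}\cdots M_LA-\gamma'\trho_l$, where $\gamma$ is measurable for $\V_l\subset\V_k$. Then apply the induction hypothesis to $A$ and to the entries of $\brho_l$. A consequence of \eqref{eq:orth} is that $M_k\trho_l=\trho_l$ for $k>l$.

By \eqref{eq:filter}, $\brho_l=\trho_l+\sum_{k>l}\Gamma_{lk}\trho_k$ with $\Gamma_{lk}$ measurable for $\V_k$. This system is triangular. So the sums $\sum_lb_l'\brho_l$ and the sums $\sum_lb_l'\trho_l$, with $b_l$ measurable for $\V_l$, range over the same set. By Lemma \ref{lem:placebo}, $M_1\cdots M_L\IF_0$ therefore belongs to $\I$ whenever it is defined and square integrable, and then $\Veff<\infty$.

Conversely, let $\Veff<\infty$. Then $\IF_0=\EIF+\sum_kb_k'\trho_k$ for some such coefficients. By backward induction on $l$, each step below is defined and
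\[
M_l\cdots M_L\IF_0=M_l\cdots M_L\EIF+\sum_{k<l}b_k'\trho_k .
\]
Thus $M_1\cdots M_L\IF_0=M_1\cdots M_L\EIF$. This is an element of $\I$ with norm at most $\|\EIF\|$, so it equals $\EIF$ by Theorem \ref{thm:bound}(b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:csx}]
Formula \eqref{eq:onestep} is Theorem \ref{thm:nested} with $L\le1$. For the second claim, write $p_g=\P(G=g\mid X)$ and $\bar\eps_t=\sum_{r=2}^t\eps_r$. The centered influence functions that CSX combine for $ATT(g,t)$ are
\[
\IF_{g',t'}=\frac1{\pi_g}\Big\{G_g\big(\bar\eps_t-ATT(g,t)\big)-\frac{p_g}{p_\infty}G_\infty(\bar\eps_t-\bar\eps_{t'})-\frac{p_g}{p_{g'}}G_{g'}\bar\eps_{t'}\Big\},
\]
for $(g',t')=(g,1)$ and for $2\le t'<g'<\infty$. Each has the form $\xi+\sum_rw_r\eps_r$ with balancing weights.

With coefficients depending on $X$, the differences $\IF_{g',t'}-\IF_{g,1}$ span the same set as the variables $(G_{g'}/p_{g'}-G_\infty/p_\infty)\eps_r$ for $2\le r<g'<\infty$. By (B1) and (B2), this set contains the difference of any two variables of the form $\xi+\sum_rw_r\eps_r$. So $\I$ consists of the square-integrable combinations of the $\IF_{g',t'}$ whose coefficients depend on $X$ and sum to one. All such combinations have the same mean given $X$. The CSX coefficients minimize the variance given $X$, and hence the second moment. The EIF of an ES parameter follows by the chain rule in both papers; for $\pi_g$, \eqref{eq:onestep} gives $G_g-\pi_g$ because $\E[\brho\mid G,X]=0$.
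\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noform}]
In this design $\psi_{\infty,t}=0$ for $t\ge g$, so only the periods $t<g$ have nonzero placebo scores. Thus (a) implies (b) by Theorem \ref{thm:nested}.

Suppose (a) fails. Then there are periods $t_1,t_2<g$, a coordinate $X_a$ in $Z_{t_1}$ but not $Z_{t_2}$, and a coordinate $X_b$ in $Z_{t_2}$ but not $Z_{t_1}$. Fix a closed form with $k_0$ instructions and let $N=k_0+2$. I construct two laws at which it returns the same value but the bounds differ.

\paragraph{Part 1: the two laws.} Take a graph made of two disjoint cycles with $4N$ vertices each. Along each cycle, the vertices are alternately values of $X_a$ and values of $X_b$, all distinct. Let $e=(X_a,X_b)$ be uniform on the $8N$ edges, and let the other coordinates of $X$ be constant. On each cycle, mark two $X_a$-vertices at distance $2N$ and give each mark a sign. Under $P^+$ the signs are $(+,+)$ on one cycle and $(-,-)$ on the other. Under $P^-$ they are $(+,-)$ on both.

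Let $G$ be independent of $(X,Y)$ with $\pi_g=1/2$, and let $Y_1=0$. Given $e$, the $\Delta Y_t$ are jointly normal with mean zero and variance one. Set $\Cov(\Delta Y_{t_1},\Delta Y_{t_2}\mid e)=-1/2$. If $e$ touches a mark, set $\Cov(\Delta Y_{t_1},\Delta Y_g\mid e)=\pm1/2$, according to its sign. All other covariances are zero. The eigenvalues of the covariance matrix are at least $1-1/\sqrt2$. So both laws satisfy the assumptions of Theorem \ref{thm:bound}, with \ref{a:ND}(ii) and $\nu_t=m_t=0$.

\paragraph{Part 2: the bounds differ.} We have $\IF_0=2(G_g-G_\infty)\Delta Y_g$, and the nonzero placebo scores are $\pm\frac12(G_g-G_\infty)\Delta Y_t$ for $t<g$. By Lemma \ref{lem:placebo},
\[
\Veff=4\min_b\E\Big[\Big(\Delta Y_g-\sum_{t<g}b_t(Z_t)\Delta Y_t\Big)^2\Big].
\]
It is optimal to set $b_t=0$ for $t\notin\{t_1,t_2\}$. View $(b_{t_1},b_{t_2})$ as a vector $b$ indexed by the vertices. Let $A$ be the adjacency matrix, and let $\chi$ be the vector equal to the sign at each mark and zero elsewhere. The expectation equals $1+\{b'(2I-A/2)b-2\chi'b\}/(8N)$. Since $A$ has operator norm 2,
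\[
\Veff=4-\frac{\chi'J\chi}{2N},\qquad J=(2I-A/2)^{-1}=\frac12\sum_{k\ge0}(A/4)^k .
\]
Entries of $J$ linking different cycles are zero. By symmetry, the diagonal entries share a value $J_0$, and the entries linking the two marks of a cycle share a value $J_1$. The series shows that $J_1>0$. So $\chi'J\chi=4J_0\pm4J_1$ under $P^\pm$, and the bounds differ.

\paragraph{Part 3: the closed form does not distinguish the laws.} Every edge has a unique nearest mark, at a distance $i\in\{0,\dots,N-1\}$ from its nearer endpoint. Let the label $\ell_k(e)$ be $i$ together with the sign of that mark if $i\le k$, and the symbol ``far'' otherwise. Note that $\ell_k$ is a function of $\ell_{k+1}$. I claim that each variable built in the first $k\le k_0$ instructions is a function of $(G,Y,\ell_k(e))$, with the same function under both laws.

The claim holds for $k=0$ and is preserved by Borel functions. Suppose it holds for some $k<k_0$, and that the next instruction conditions on a subvector of $W$. Let $X'$ be the part of that subvector taken from $(X_a,X_b)$. It suffices to show that the conditional law of $(G,Y,\ell_k(e))$ given $X'$ is determined by $\ell_{k+1}(e)$, in the same way under both laws. Further conditioning on coordinates of $(G,Y)$ is then carried out within that law. The law of $(G,Y)$ given $e$ depends only on $\ell_0(e)$, so only the conditional law of $\ell_k(e)$ needs to be checked.
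\begin{itemize}
\item If $X'=(X_a,X_b)$, then $\ell_k(e)$ is known.
\item If $X'$ is empty, $\ell_k(e)$ has the same distribution under both laws, because each has two marks of each sign.
\item If $X'$ is one coordinate, the edge is conditionally uniform on $e$ and the other edge $e'$ at that endpoint. If $i\ge k+2$, both have label ``far'' at radius $k$. If $i\le k+1\le N-2$, then $e'$ has the same nearest mark as $e$. Its distance is $\max\{i-1,0\}$ or $i+1$, and the parity of $i$ determines which.
\end{itemize}
This proves the claim. As $(G,Y,\ell_{k_0}(e))$ has the same distribution under $P^+$ and $P^-$, the closed form cannot return two different constants at these laws.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Write $\lambda_b=\sum_jb_j(Z_{(j)})\rho_j$. Let $\Lambda$ be the closure in $L^2(P)$ of $\{\lambda_b:b\text{ bounded}\}$, let $\Pi$ be the orthogonal projection on $\Lambda$, and put $\zeta_{g,t}=\psi_{g,t}-\Pi\psi_{g,t}$. Below, $C$ denotes constants that do not depend on $n$.

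\paragraph{Part 1: the EIF as a projection.} By \ref{a:R}(1) and Lemma \ref{lem:placebo}, $\IF_0\in\I$, so the EIF exists. For bounded $b$ we have $\EIF+\lambda_b\in\I$, so minimality gives $\EIF\perp\Lambda$. I show next that $\IF_0-\EIF\in\Lambda$.

In the nested case of \ref{a:R}(2), let $\Lambda_l$ be the closure of the sums $\sum_{k\ge l}b_k'\brho_k$ with $b_k$ bounded and $\V_k$-measurable, and let $\Lambda_{L+1}=\{0\}$. The space $\Lambda_l$ is stable under multiplication by bounded $\V_l$-measurable variables. Suppose $A-M_{l+1}\cdots M_LA\in\Lambda_{l+1}$ for all $A\in L^2(P)$. Then the entries of $\trho_l$ lie in $\Lambda_l$. Applied to a square-integrable variable, $M_l$ subtracts some $\gamma'\trho_l\in L^2(P)$ with $\gamma$ measurable for $\V_l$. This is the $L^2(P)$ limit of $1\{|\gamma|\le N\}\gamma'\trho_l\in\Lambda_l$. So $A-M_l\cdots M_LA\in\Lambda_l$. Induction and Theorem \ref{thm:nested} give the claim.

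In the other case, the proof of Lemma \ref{lem:placebo} gives $\EIF-\IF_0=\lambda_b$ with $1_jb_j=v_j$. By Lemma \ref{lem:grad}(a), $\E[b_j^2\rho_j^2]\le C\,\E[v_j^2]<\infty$. Truncating $b_j$ shows that $\lambda_b\in\Lambda$.

Hence $\EIF=\IF_0-\Pi\IF_0$. By \eqref{eq:zero} and $\E[U_t\eps_t\mid G,Z_t]=0$, the space $\Lambda$ is orthogonal to every $G_g$, and thus to constants. Therefore $\E[\zeta_{g,t}]=\mu_{g,t}$ and
\begin{equation}\label{eq:eifproj}
\EIF=\sum_g\dot\Phi_g(G_g-\pi_g)+\sum_{(g,t)\in\mathcal K}a_t(g)(\zeta_{g,t}-\mu_{g,t}).
\end{equation}

\paragraph{Part 2: the least-squares step.} Fix $(g,t)\in\mathcal K$ and one rotation, and drop the indices $g,t$. Let $Q(b)=\|\psi-\lambda_b\|$. Let $\bar Q(b)$ and $\widehat Q(b)$ be the norms of $\bar\psi-\sum_jb_j\bar\rho_j$ under $P$ and under the empirical law of the second fold. Clipping is 1-Lipschitz, so every clipped score is within $e_{1n}$ of the true score. Hence $\sup_{\mathcal B_n}|\bar Q-Q|\le CB_ne_{1n}=o_p(1)$.

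Condition on the first fold. On $\mathcal B_n$, the squared residual is bounded by $CB_n^2n^{1/5}$. It is Lipschitz in $b$ for the supremum norm, with constant $CB_nn^{1/5}$. The set $\mathcal B_n$ has a $1/n$-net whose log-cardinality is at most $C\sqrt n\log n$. Hoeffding's inequality and a union bound give
\[
\sup_{\mathcal B_n}|\widehat Q^2-\bar Q^2|=O_p\big(B_n^2\,n^{1/5-1/4}\sqrt{\log n}\big)=o_p(1).
\]
So $\sup_{\mathcal B_n}|\widehat Q-Q|=o_p(1)$, and $Q(\widehat b)\le\inf_{\mathcal B_n}Q+o_p(1)$.

Now take any bounded $b$. Average $b_j$ over the cells of the $n$th partition under the finite measure $\E[\rho_j^21\{Z_{(j)}\in\cdot\}]$, using zero on null cells. The result $b^{(n)}$ lies in $\mathcal B_n$ for large $n$, and $\|\lambda_{b^{(n)}}-\lambda_b\|\to0$ by martingale convergence. Thus $\inf_{\mathcal B_n}Q\to\|\zeta\|$. Since $Q(b)^2=\|\zeta\|^2+\|\lambda_b-\Pi\psi\|^2$, it follows that $\|\lambda_{\widehat b}-\Pi\psi\|=o_p(1)$. Consequently,
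\begin{equation}\label{eq:L2}
\|\widehat\zeta-\zeta\|\le CB_ne_{1n}+\|\lambda_{\widehat b}-\Pi\psi\|=o_p(1).
\end{equation}

\paragraph{Part 3: the expansion.} Condition on the first two folds. For any pair in $\mathcal K$,
\[
\widehat\psi_{g,t}-\psi_{g,t}=-(G_g-\alpha_{g,t}U_t)(\widehat m_t-m_t)-(\widehat\alpha_{g,t}-\alpha_{g,t})U_t\eps_t+U_t(\widehat\alpha_{g,t}-\alpha_{g,t})(\widehat m_t-m_t).
\]
The first two terms have mean zero given $Z_t$. Each $\widehat b_j$ is bounded by $B_n$ and is a function of $Z_t$ for every $t\in I_j$. Also $\E[\lambda_{\widehat b}]=\E[\Pi\psi]=0$. By the Cauchy--Schwarz inequality,
\[
|\E[\widehat\zeta-\zeta]|\le CB_ne_{2n}=o_p(n^{-1/2}).
\]
Together with \eqref{eq:L2} and Chebyshev's inequality, this shows that the mean of $\widehat\zeta-\zeta$ over the third fold is $o_p(n^{-1/2})$. Summing over the rotations gives $\widehat\mu_{g,t}=\E_n[\zeta_{g,t}]+o_p(n^{-1/2})$. The delta method, \eqref{eq:eifproj} and the central limit theorem give the expansion and the limit law.

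By \eqref{eq:L2} and Markov's inequality, $\E_n[(\widehat\zeta_{g,t}-\zeta_{g,t})^2]=o_p(1)$. The law of large numbers and the continuity of the derivatives of $\Phi$ then give $\widehat V\overset p\to\Veff$.

Finally, consider the setting of Corollary \ref{cor:overlap}. Assumption \ref{a:CC} holds because each spell has one period. For $I_j=\{r\}$ we have $\alpha_{g_j,r}\le1$, so
\[
\E[\rho_j^2\mid Z_r]\le C\{p_{g_j,r}+\alpha_{g_j,r}^2\P(G>r\mid Z_r)\}\le2Cp_{g_j,r}.
\]
This gives \ref{a:R}(2), and \ref{a:R}(1) for the pairs that lie in spells. If $\Veff<\infty$, then \eqref{eq:overlap} holds and gives \ref{a:R}(1) for the remaining pairs.
\end{proof}

\end{document}
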